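# Randomized Design of Uncertain Linear Systems: Sample Size Bounds Independent of the Controller Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The a priori sample size bounds of randomized robust design grow with the number of decision variables, so they give nothing when the controller order is left free. We show that this dependence disappears once an arbitrarily small margin $\eta$ is allowed. Let discrete-time plants with $n_u$ inputs and $n_y$ outputs be drawn from any distribution. Up to logarithmic factors, $(n_un_y)^5/(\eta\epsilon)$ samples guarantee the following with high confidence: every linear controller, of any order and any gain, that achieves closed-loop spectral radius $\gamma$ on the samples achieves $(1+\eta)\gamma$ on a fraction $1-\epsilon$ of all plants. The plant order enters only through the logarithms. The result extends to $H_\infty$ specifications and to designs that violate some of the samples. We also prove that order $n_un_y/(\eta\epsilon)$ samples are necessary, even for first-order plants. Hence the margin cannot be removed, and the dependence on $\eta$ and $\epsilon$ is optimal up to logarithms. The proof bounds a margin version of the VC-dimension for holomorphic discs that avoid algebraic hypersurfaces.**

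***Index Terms*—Probabilistic robustness, randomized algorithms, simultaneous stabilization, statistical learning theory, value distribution theory.**

## I. Introduction

A controller for an uncertain plant is often designed on finitely many randomly generated plants. One then needs to know how many samples ensure that success on them implies success on most other plants.

For convex problems with $n_\theta$ decision variables, the scenario approach [6], [7] shows that order $n_\theta/\epsilon$ samples give a probability of violation at most $\epsilon$. For nonconvex problems, bounds come from statistical learning theory [19]. Alamo, Tempo and Camacho [1] proved that order $(n_\theta/\epsilon)\ln(\alpha k/\epsilon)$ samples suffice for *all* feasible solutions when the constraint is a Boolean combination of $k$ polynomials of degree $\alpha$. They applied this to maximize a closed-loop convergence rate over static gains. Matrix inequalities are treated in [11]. Other certificates are evaluated after the design, from the number of support samples [8] or from the divergence to a prior on bounded controllers [17].

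Robust stabilization, however, does not come with a value of $n_\theta$. The order needed to stabilize a few plants simultaneously cannot be bounded in terms of their orders [4]. One would also expect that a controller of high order can be fitted to the sampled plants and fail on the others. Indeed, the VC-dimension of the problem is infinite (Theorem 3). Norm bounds on the plants and the closed loop allow covering arguments in the spirit of [23], but the resulting sample size depends on those bounds.

In this paper we show that such overfitting is confined to a thin margin, with no restriction on order or gain. Two problems motivate the framework.

### A. Example 1: Convergence Rate

Let $w\in\mathcal W$ be the random uncertainty, and consider

$$x^+=A(w)x+B_u(w)u,\qquad y=C_y(w)x$$

with $n_x$ states, $n_u$ inputs and $n_y$ outputs. The dependence on $w$ is only required to be measurable. A *controller* $K=(A_K,B_K,C_K,D_K)$ is any finite-dimensional linear time-invariant system from $y$ to $u$. Let $\operatorname{sr}(K,w)$ be the spectral radius of the closed-loop state matrix $A_{cl}$.

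We prove that, for an absolute constant $C$ and any $\eta\in(0,1]$,

$$N\ge \frac C\epsilon\Big(d\ln^2\frac{2d}{\epsilon}+\ln\frac1\delta\Big),\qquad d=\frac{(n_un_y)^5}{\eta}\ln^5\frac{3n_un_yn_x}{\eta}$$

samples suffice for the following. With probability at least $1-\delta$, all controllers simultaneously satisfy

$$\Pr\nolimits_{\mathcal W}\Big\{\operatorname{sr}(K,w)>(1+\eta)\max_{i\le N}\operatorname{sr}(K,w^{(i)})\Big\}\le\epsilon. \tag{1}$$

### B. Example 2: Robust Performance

Add a disturbance $v\in\mathbb R^{n_v}$ and a performance output $y_p$:

$$x^+=Ax+B_vv+B_uu,\quad y_p=C_px+D_{pv}v+D_{pu}u,\quad y=C_yx+D_{yv}v, \tag{2}$$

where all matrices depend on $w$. Let $T(s)$ be the closed-loop transfer matrix from $v$ to $y_p$. The specification $\mathcal S(\gamma,\beta)$ requires

$$\operatorname{sr}(K,w)\le\gamma\quad\text{and}\quad\|T(s)\|<\beta\ \text{ for }\gamma<|s|\le\infty .$$

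We prove that meeting $\mathcal S(\gamma,\beta)$ on the samples implies meeting $\mathcal S((1+\eta)\gamma,(1+\eta)\beta)$ on most plants. For $\gamma<1/(1+\eta)$, this gives internal stability and an ordinary $H_\infty$ bound.

The main contribution of this paper is a general theorem covering both examples. It parallels the results of [1] for polynomial constraints, with decision variables that are *functions* rather than numbers. It also improves the dependence on $n_x$ for full-order controllers: parameter counting gives a sample size at least linear in $n_x$, while ours is polylogarithmic.

The interpretation of simultaneous stabilization as avoidance by analytic functions is classical [4], [5]. The closest results in function theory are the normality theorems of Cartan [9] and Yamanoi [21], and the explicit estimates of Cherry and Eremenko [12]. They concern a fixed variety, or have constants that depend on the position of the avoided hyperplanes. A distribution-free sample size requires estimates that are uniform over all configurations, including nearly degenerate ones. We prove the estimates we need from classical one-variable facts.

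## II. A Randomized Strategy With Margin

Throughout, $\mathbb D$ is the open unit disc and $C$ denotes an absolute constant whose value may change. As in [1], $\epsilon,\delta\in(0,1)$ and $\rho\in[0,1)$ are the accuracy, confidence and level. The *margin* is $\eta\in(0,1]$. As is customary, the events considered are assumed measurable.

*Definition 1 ($(n,\alpha)$-Holomorphic Constraint):* For each $w\in\mathcal W$, let $q_w$ be a polynomial and $P_w$ a polynomial matrix with at most $\alpha$ columns, both in $n$ complex variables and of total degree at most $\alpha$. A *design* $\theta\in\Theta$ is an $n$-tuple of meromorphic functions on $\mathbb D$ such that $\chi_w:=q_w(\theta)$ and $P_w(\theta)$ extend holomorphically to $\mathbb D$ for every $w$. The binary functions $g$ and $g_\eta$ are defined by

$$g(\theta,w)=0\iff \|P_w(\theta)\|<|\chi_w|\ \text{ on }\mathbb D,$$

$$g_\eta(\theta,w)=0\iff \|P_w(\theta)\|<(1+\eta)|\chi_w|\ \text{ on }|z|<\tfrac1{1+\eta}.$$

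The matrix norm is the spectral norm. Note that $g_\eta\le g$. When $P_w=0$, the constraint $g=0$ says that $\chi_w$ has no zero in $\mathbb D$.

The strategy is to draw $N$ i.i.d. samples $\mathrm w=\{w^{(1)},\dots,w^{(N)}\}$ and to find, by any method, a design satisfying

$$\hat E_g(\theta,\mathrm w):=\frac1N\sum_{i=1}^Ng(\theta,w^{(i)})\le\rho .$$

The design is assessed by $E_{g_\eta}(\theta):=\Pr_{\mathcal W}\{g_\eta(\theta,w)=1\}$.

*Definition 2 (Probability of Failure With Margin):*

$$p_g(N,\epsilon,\rho,\eta):=\Pr\nolimits_{\mathcal W^N}\{\text{some }\theta\in\Theta\text{ has }\hat E_g(\theta,\mathrm w)\le\rho\text{ and }E_{g_\eta}(\theta)>\rho+\epsilon\}.$$

The next notion is a scale-sensitive dimension of the kind studied in [2].

*Definition 3 (VC-Dimension With Margin):* A finite set $\{w_1,\dots,w_\ell\}$ is *$\eta$-shattered* if, for every $S\subseteq\{1,\dots,\ell\}$, some design has $g(\theta,w_a)=0$ for $a\in S$ and $g_\eta(\theta,w_a)=1$ for $a\notin S$. The supremum of such $\ell$ is denoted by $\mathrm{VC}_{g,\eta}$.

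## III. Some Results From Statistical Learning Theory

We use two known counting results. The first follows from Warren's theorem [20]; see also [15].

*Lemma 1:* A list of $p$ real polynomials of degree at most $\beta\ge1$ in $\nu$ real variables takes at most $(8e\beta p)^\nu$ sign patterns in $\{-,0,+\}^p$.

A *partial* binary function may be undefined at some points. A class of such functions shatters a set if every binary pattern on that set is realized by a member defined on all of it. The following is the quasipolynomial Sauer lemma of [3].

*Lemma 2:* Consider a class of partial binary functions on $p\ge2$ points that shatters no set of more than $\ell\ge1$ points. There is a family of at most $\exp(C\ell\ln^2p)$ total binary functions containing an extension of each member of the class.

## IV. Sample Size Bounds for the Probability of Failure

Define

$$d:=\frac{n^5}{\eta}\ln^5\frac{3n\alpha}{\eta}. \tag{3}$$

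The central result of the paper is the following.

*Theorem 1:* Every $(n,\alpha)$-holomorphic constraint satisfies $\mathrm{VC}_{g,\eta}\le Cd$.

*Proof:* See Appendix IV.

*Theorem 2:* For every $(n,\alpha)$-holomorphic constraint and every probability measure on $\mathcal W$, we have $p_g(N,\epsilon,\rho,\eta)\le\delta$ provided that

$$N\ge C\,\frac{\rho+\epsilon}{\epsilon^2}\Big(d\ln^2\frac{2d}{\epsilon}+\ln\frac1\delta\Big). \tag{4}$$

*Proof:* Draw a second multisample $\mathrm w'$ of size $N$. If $E_{g_\eta}(\theta)>\rho+\epsilon$, Chebyshev's inequality and (4) give $\hat E_{g_\eta}(\theta,\mathrm w')\ge\rho+\epsilon/2$ with probability at least $1/2$. Hence $p_g$ is at most twice the probability that some $\theta$ satisfies

$$\hat E_g(\theta,\mathrm w)\le\rho,\qquad \hat E_{g_\eta}(\theta,\mathrm w')\ge\rho+\epsilon/2. \tag{5}$$

Associate with $\theta$ the partial function equal to $0$ where $g=0$ and to $1$ where $g_\eta=1$. Condition on the $2N$ points, and exchange each pair $(w^{(i)},w'^{(i)})$ independently with probability $1/2$. By Theorem 1 and Lemma 2, all the partial functions are extended by a fixed family of $\exp(Cd\ln^2 2N)$ binary vectors.

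If (5) holds, one of these vectors has at most $\rho N$ ones in its first half and at least $(\rho+\epsilon/2)N$ in its second half. For a vector with $k$ ones, the two counts must then differ by at least $t=\max\{\epsilon N/2,\,k-2\rho N\}$. By Hoeffding's inequality and $k\le t+2\rho N$, this has probability at most

$$e^{-t^2/(2k)}\le \exp\Big(-\frac{N\epsilon^2}{16(\rho+\epsilon)}\Big).$$

Therefore $p_g\le2\exp\big(Cd\ln^22N-N\epsilon^2/(16(\rho+\epsilon))\big)$, which is at most $\delta$ under (4). ∎

## V. Two Independence Results for Holomorphic Functions

Write $\|f\|_r=\sup_{|z|<r}|f(z)|$. A *squarefree monomial* in $f_1,\dots,f_m$ is the product of a subset of them, possibly empty.

Products of $m$ functions $\chi_w$ are polynomials of degree at most $m\alpha$ in $\theta$. They therefore span a space of dimension at most $(1+m\alpha)^n$. The next two lemmas describe behaviors that force exponential growth in $m$, and so cannot occur. A comparison of this type is used for zero patterns in [18]. Products also correspond to the packs of [1], since a product is zero-free exactly when each factor is.

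*Lemma 3:* There is an absolute integer constant $C_1$ with the following property. Let $m\ge1$ and $b=C_1m^2$. Let $\mathcal U$ consist of $2^b$ zero-free holomorphic functions on $\mathbb D$ such that

$$\|f'/f-\tilde f'/\tilde f\|_{1/2}\ge2^b\quad\text{for all distinct }f,\tilde f\in\mathcal U .$$

Then the products of $m$ elements of $\mathcal U$, with repetition allowed, span a space of dimension at least $2^m$.

*Proof:* See Appendix II.

*Lemma 4:* There is an absolute constant $C_2$ with the following property. Let $m,k\ge1$, and consider at least $C_2km^3$ holomorphic functions on $\mathbb D$, each with $\|f\|_{1/2}\ge e$. Suppose that at every point of $\mathbb D$ at most $k$ of them have modulus greater than $1$. Then the squarefree monomials in some $m$ of them span a space of dimension at least $(3/2)^m$.

*Proof:* See Appendix III.

The lemmas lead to Theorem 1 as follows. By Lemma 1, a random subset $S$ of a large shattered set cannot be distinguished from its complement by polynomial tests on a few values of $\theta$. Lemma 3 shows that the zero-free functions $\chi_a$, $a\in S$, have moderate size after division by suitable products of a few of them. Their Jensen averages can then be computed from a few values of $\theta$.

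A function with a zero has a different Jensen average. It can escape the resulting test only by being very large on a thin set. Lemma 4 shows that this cannot happen for many functions at once.

## VI. Application to Controllers of Arbitrary Order

### A. Upper Bounds

*Corollary 1:* Consider the plant (2). Let $N$ satisfy (4), with $n=n_un_y+3$ and $\alpha=2n_x+n_v+3$ in (3). With probability at least $1-\delta$, the following holds for all $\gamma,\beta>0$ and all controllers of all orders. If $K$ meets $\mathcal S(\gamma,\beta)$ on at least $(1-\rho)N$ samples, then

$$\Pr\nolimits_{\mathcal W}\{K\text{ meets }\mathcal S((1+\eta)\gamma,(1+\eta)\beta)\}\ge1-\rho-\epsilon .$$

*Proof:* Take scalar variables $x_1,x_2,x_3$ and an $n_u\times n_y$ matrix variable $X$. With $Z=I-x_2(A+B_uXC_y)$, let

$$q_w=x_1\det Z,$$

$$P_w=x_3q_w\big[D_{pv}+D_{pu}XD_{yv}+x_2(C_p+D_{pu}XC_y)Z^{-1}(B_v+B_uXD_{yv})\big].$$

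These are polynomials of degree at most $\alpha$. Given $K,\gamma,\beta$, define the design

$$\theta(z)=(x_1,x_2,x_3,X)=\big(\det(I-zA_K/\gamma),\ z/\gamma,\ 1/\beta,\ K(\gamma/z)\big),$$

where $K(s)$ is the transfer matrix of the controller. The Schur complement formula gives

$$\chi_w(z)=\det(I-zA_{cl}/\gamma),\qquad P_w(\theta(z))=\chi_w(z)\,T(\gamma/z)/\beta .$$

Both are polynomials in $z$. Thus $g=0$ means $\mathcal S(\gamma,\beta)$, and $g_\eta=0$ means $\mathcal S((1+\eta)\gamma,(1+\eta)\beta)$. Apply Theorem 2. ∎

Inequality (1) is the case $P_w=0$, $\rho=0$ and $\gamma=\max_i\operatorname{sr}(K,w^{(i)})$. If this maximum is zero, let $\gamma\downarrow0$.

*Corollary 2:* Consider (2) in continuous time, with $N$ as in Corollary 1. With probability at least $1-\delta$, the following holds for all $\gamma\in\mathbb R$, all $\beta,\omega>0$ and all controllers. Suppose that, on at least $(1-\rho)N$ samples, the half-plane $\operatorname{Re}s>-\gamma$ contains no closed-loop eigenvalue and $\|T(s)\|<\beta$ there. Then, on a set of plants of probability at least $1-\rho-\epsilon$, the region

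$$\{\,|s+\gamma|\le\omega,\ \operatorname{Re}s\ge-\gamma+2\eta\omega\,\}$$

contains no closed-loop eigenvalue and $\|T(s)\|<(1+\eta)\beta$ there.

*Proof:* Repeat the preceding proof with $Z=x_2I-A-B_uXC_y$, omitting the explicit factor $x_2$ in $P_w$. Take $\theta=(\det(sI-A_K),s,1/\beta,K(s))$ with $s=-\gamma+\omega(1+z)/(1-z)$. In the stated region,

$$1-|z|^2=\frac{4\omega\operatorname{Re}(s+\gamma)}{|s+\gamma+\omega|^2}\ge2\eta,$$

so $|z|<1/(1+\eta)$. ∎

*Remark 1:* No optimality is required. The controller may come from local search, and its order, its structure and the levels $\gamma,\beta$ may all be chosen after seeing the samples.

### B. A Lower Bound

*Theorem 3:* There is an absolute constant $c_0>0$ such that, for $0<\eta\le c_0$ and $\epsilon\le1/4$, some distribution on plants with $n_x=1$ has the following property. If

$$N\le c_0\,\frac{n_un_y}{\eta\epsilon},$$

then with probability at least $1/2$ some finite impulse response controller stabilizes every sampled plant and has $\Pr_{\mathcal W}\{\operatorname{sr}(K,w)>1+\eta\}>\epsilon$.

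*Proof:* See Appendix V.

Letting $\eta\to0$ shows that, without a margin, no finite distribution-free sample size certifies all feasible controllers. For fixed numbers of inputs and outputs, Corollary 1 and Theorem 3 determine the zero-level sample size up to logarithmic factors.

## VII. Conclusion

Under an arbitrarily small margin, the number of samples needed for linear control design is independent of the controller order and polylogarithmic in the plant order. Its dependence on margin and accuracy is $1/(\eta\epsilon)$ up to logarithms.

The exponent of $n_un_y$ remains open between $1$ and $5$. We have not optimized the absolute constants, and for controllers with few parameters the bounds of [1] remain numerically preferable. The results do not address the computational cost of finding a feasible controller.

## Appendix I: Auxiliary Estimates and a Wronskian Bound

Let $\Delta(a,r)$ be the closed disc with center $a$ and radius $r$, and let $\langle v\rangle_r$ be the mean of $v$ on $|z|=r$. For $F=(F_1,\dots,F_D)$, let $W(F)$ be the Wronskian and $c\cdot F=\sum c_iF_i$. The Euclidean norm of $c$ is $|c|$. The following five facts are classical.

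**(F1)** Suppose $|f|\le e^X$ on $|z|<R\le1$ and $\|f\|_{R-\sigma}\ge e^{-X}$. If $|a|\le R-\sigma$ and $\nu\le\sigma/2$, then

$$\max_{\Delta(a,\nu)}|f|\ge\exp\big(-C\sigma^{-2}\ln(2/\nu)\,X\big).$$

This is the three circles theorem, after moving $a$ to $0$ by an automorphism of the disc.

**(F2)** If $|F_i|\le M_i$ on $|z-a|<\nu\le1$, Cauchy's estimates give $|W(F)(a)|\le(D/\nu)^{D^2}\prod_iM_i$.

**(F3)** If $\|f\|_{3/4}\le e^X$ and $\|f\|_{1/2}\ge e^{-X}$, then

$$\langle\ln|f|\rangle_{3/4}\ge-CX,\qquad\iint_{|z|\le1/2}|f'/f|\le CX .$$

Indeed, the Poisson–Jensen formula bounds by $CX$ the number of zeros in $|z|\le5/8$ and the means of $X-\ln|f|$ on the circles of radii $5/8$ and $3/4$. Differentiating the formula for radius $5/8$ gives the second inequality.

**(F4)** (Borel's growth lemma; see [16].) Let $H\ge4$ be finite and nondecreasing on $[a,a+L]$. Some $r\ge a$ satisfies

$$r+\sigma\le a+L,\qquad H(r+\sigma)\le2H(r),\qquad\text{where }\sigma=L/(\log_2H(r))^2 .$$

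Otherwise, iterating $r\mapsto r+\sigma$ from $a$ would double $H$ infinitely often within a length at most $L\sum_{i\ge2}i^{-2}<L$.

**(F5)** (Growth on thin sets; compare [14].) Let $v\ge0$ be continuous and subharmonic on $|z|\le r+L$, and let $t$ be a positive integer. If $\{v>0\}$ has area at most $L^2/(2t)$, then

$$\max_{|z|\le r}v\le e^{-t}\max_{|z|\le r+L}v .$$

To see this, put $\sigma=L/t$ and $r_i=r+i\sigma$. For $0\le i<t$, let $A_i$ be the area of $\{v>0\}\cap\{||z|-r_i|<\sigma\}$. The sub-mean value inequality bounds the maximum at radius $r_i$ by $A_i/(\pi\sigma^2)$ times the maximum at radius $r_{i+1}$. Since $\sum A_i\le L^2/t$, the product of these factors is at most $\pi^{-t}$.

The next lemma converts quantitative linear independence into a Wronskian bound. It is essential that the loss is linear in $\tau$.

*Lemma 5:* Let $F_1,\dots,F_D$ be holomorphic on $\mathbb D$ and let $\tau\ge1$. Suppose that

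$$e^{-\tau}|c|\le\|c\cdot F\|_{1/2}\le\|c\cdot F\|_1\le e^\tau|c|\qquad\text{for all }c\in\mathbb C^D.$$

Then $\langle\ln|W(F)|\rangle_{3/4}\ge-CD^3\tau$.

*Proof:* Put $W_0=1$ and $W_j=W(F_1,\dots,F_j)$. None of these vanishes identically. By (F2), $\|W_j\|_{3/4}\le\exp(3D^3\tau)$. Let $X\ge3D^3\tau$ be minimal subject to $\|W_j\|_{1/2}\ge e^{-X}$ for all $j$. By (F3), it suffices to show $X\le CD^3\tau$.

Let $\nu\le1/8$. Averaging over centers in $|z|\le1/4$ and using (F3), we find a circle $\Gamma$ of radius $\nu$ with

$$\sum_j\int_\Gamma|W_j'/W_j|\,|dz|\le C\nu DX .$$

Take $\nu$ to be a small absolute multiple of $D^{-2}$, so that the right side is at most $\omega:=X/(10D)$. Then no $W_j$ vanishes on $\Gamma$, and the oscillations of the functions $\ln|W_j|$ on $\Gamma$ sum to at most $\omega$.

Fix $z_1\in\Gamma$ and $0\le j<D$. Choose $G=F_{j+1}+\sum_{i\le j}c_iF_i$ vanishing to order at least $j$ at $z_1$, and put

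$$G_i=W(F_1,\dots,F_i,G)/W_{i+1},\qquad0\le i\le j .$$

Then $G=W_1G_0$, $G_j=1$, and $G_i(z_1)=0$ for $i<j$. Jacobi's identity for Wronskians gives

$$G_{i-1}'=\frac{W_{i-1}W_{i+1}}{W_i^2}\,G_i .$$

Integrate these equations successively from $z_1$ along $\Gamma$, whose length is less than $1$. This yields

$$\max_\Gamma|G|\le\max_\Gamma|W_1|\prod_{i=1}^j\max_\Gamma\Big|\frac{W_{i-1}W_{i+1}}{W_i^2}\Big|\le e^{4\omega}\Big|\frac{W_{j+1}(z_1)}{W_j(z_1)}\Big| .$$

The coefficient vector of $G$ has norm at least $1$. Hence (F1) and the maximum principle give $\max_\Gamma|G|\ge\exp(-C\tau\ln2D)$. Multiplying the resulting inequalities, we obtain

$$\ln|W_j(z_1)|\ge-CD\tau\ln2D-0.4X\qquad\text{for all }j .$$

By minimality, either $X=3D^3\tau$ or $X\le CD\tau\ln2D+0.4X$. ∎

## Appendix II: Proof of Lemma 3

The proof combines logarithmic Wronskians, as in [9], with rescaling at a point of nearly maximal derivative, as in [22]. Put $L=1/(4m)$ and $Q=C_0m2^m$. The integer $C_0$ is a large absolute constant, and $C_1$ is chosen large in terms of $C_0$.

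*Selection.* Start with $\mathcal U_m=\mathcal U$ and proceed for $j=m,\dots,1$. Apply (F4) on $[\frac12+(j-1)L,\frac12+jL]$ to

$$H(r)=\max_{f,\tilde f\in\mathcal U_j}\|f'/f-\tilde f'/\tilde f\|_r .$$

This gives $r_j$, $\sigma_j$ and $\lambda_j:=H(r_j)\ge2^b$. Choose a quotient $\phi_j$ of two elements of $\mathcal U_j$ and a point $|z_j|\le r_j$ such that $h_j:=\phi_j'(z_j)/\phi_j(z_j)$ has modulus $\lambda_j$.

The values $f'(z_j)/f(z_j)$, $f\in\mathcal U_j$, lie in a square of side $2\lambda_j$. Hence there is a subset $\mathcal U_{j-1}$, of size at least $|\mathcal U_j|/(9Q^2)$, on which they differ by at most $\lambda_j/Q$. Since $2^b\ge2(9Q^2)^m$, every $\mathcal U_j$ has at least two elements. Also $\lambda_{j-1}\le\lambda_j$ for $j\ge2$.

Logarithmic derivatives of quotients from $\mathcal U_j$ are bounded by $2\lambda_j$ on $|z|\le r_j+\sigma_j$. Schwarz's lemma therefore gives, on $\Delta(z_j,\sigma_j/(3Q))$,

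$$|\phi_j'/\phi_j-h_j|\le\lambda_j/Q,\qquad|\phi_i'/\phi_i|\le2\lambda_j/Q\quad(i<j). \tag{6}$$

*Induction.* Let $\Omega_j$ be the Wronskian of the $2^j$ squarefree monomials in $\phi_1,\dots,\phi_j$, divided by their product. It is holomorphic on $\mathbb D$, and $\Omega_0=1$. We claim that

$$\|\Omega_j\|_{r_j+\sigma_j}\ge\exp\big(-\lambda_j^{j/(2m)}\big),\qquad1\le j\le m. \tag{7}$$

The case $j=m$ proves the lemma. Indeed, the monomials are then independent, and clearing the denominators of the $\phi_i$ turns them into products of $m$ elements of $\mathcal U$.

Assume the claim for $j-1$, or use $\Omega_0=1$ if $j=1$. Write $\lambda,\sigma$ for $\lambda_j,\sigma_j$. Let $F$ list the $D=2^{j-1}$ monomials in $\phi_1,\dots,\phi_{j-1}$. Because $\lambda\ge2^{C_1m^2}$, each factor of the form $(CQ\ln\lambda)^C$ arising below is at most $\lambda^{1/(4m)}$. Put

$$Y=\lambda^{(2j-1)/(4m)},\qquad\tau=QY\le\lambda^{1/2}.$$

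We have $|F_i'/F_i|\le2m\lambda$ on $|z|\le r_j+\sigma$. Applying (F2) on discs of radius $1/(2m\lambda)$ gives $|\Omega_{j-1}|\le\exp(CD^2\ln\lambda)$ on $|z|\le r_j+\sigma/2$. The induction hypothesis gives $\|\Omega_{j-1}\|_{r_j}\ge\exp(-\lambda^{(j-1)/(2m)})$. By (F1), some $\zeta\in\Delta(z_j,1/\lambda)$ has $|\Omega_{j-1}(\zeta)|\ge e^{-Y}$.

Normalize $\phi_i(\zeta)=1$ for $i\le j$. This changes neither $\Omega_{j-1}$ nor $\Omega_j$. Introduce the variable $y$ by $z=\zeta+\tau y/h_j$. The disc $|y|\le1$ lies in the disc where (6) holds, so on it

$$\big|\ln|F_i|\big|\le2mY,\qquad\big|\ln|\phi_j|-\tau\operatorname{Re}y\big|\le Y. \tag{8}$$

Norms and discs now refer to $y$. The Wronskian of $F$ with respect to $y$ has modulus at least $\lambda^{-D^2}e^{-Y}\ge e^{-2Y}$ at $y=0$. Complete a unit vector $c$ to an orthonormal basis. Then (F2) and (8) give

$$\|c\cdot F\|_1\le e^{3mY},\qquad\|c\cdot F\|_{1/2}\ge e^{-6mDY}.$$

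By (F1) and the choice of $C_0$, it follows that for every $c$,

$$\|c\cdot F\|_1\le e^{\tau/100}|c|,\qquad\max_{\Delta(\pm1/4,\,1/8)}|c\cdot F|\ge e^{-\tau/100}|c| .$$

By (8), $|\phi_j|\ge e^{\tau/10}$ on $\Delta(1/4,1/8)$ and $|\phi_j|\le e^{-\tau/10}$ on $\Delta(-1/4,1/8)$. Consider $G=c\cdot F+\phi_j\,c'\cdot F$ with $|(c,c')|=1$. Using the first disc when $|c'|\ge|c|$, and the second otherwise, gives $\|G\|_{1/2}\ge e^{-\tau}$. Also $\|G\|_1\le e^{2\tau}$.

Lemma 5 now gives a point on $|y|=3/4$ where the Wronskian of $(F,\phi_jF)$ has modulus at least $\exp(-CD^3\tau)$. Returning to the variable $z$ can only increase this modulus. The product of the $2D$ functions has modulus at most $e^{4D\tau}$. At that point, therefore,

$$|\Omega_j|\ge\exp(-CD^3QY)\ge\exp\big(-\lambda^{j/(2m)}\big).$$

This proves (7). ∎

## Appendix III: Proof of Lemma 4

We estimate one Wronskian in different bases at different points. This device comes from Cartan's second main theorem [10]; its use with dimension counts follows the idea of [13].

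Put $L=1/(16m)$, $R_j=\frac12+4jL$ and $t=C_0m$, where $C_0$ is a large absolute integer. For each function $f$, let

$$v_f=\ln^+|f|,\qquad M_f(r)=\max_{|z|\le r}v_f,\qquad T_f(r)=\langle v_f\rangle_r .$$

*Selection.* The areas of the sets $\{v_f>0\}$ sum to at most $\pi k$. Thus at most $2\pi kt/L^2$ of them exceed $L^2/(2t)$. For large $C_2$, we can choose a family $\mathcal X_m$ of $16km^2$ of the other functions. For these, (F5) and the Poisson inequality give

$$1\le M_f(R_{j-1}+L)\le e^{-t}M_f(R_{j-1}+2L)\le32me^{-t}\,T_f(R_{j-1}+3L).$$

For $j=m,\dots,1$, apply (F4) to $H=\max_{f\in\mathcal X_j}T_f$ on $[R_{j-1}+3L,R_j]$. This gives $r_j$, $\sigma_j$ and $\lambda_j:=H(r_j)$. Let $\mathcal A_j$ consist of the $16km$ members of $\mathcal X_j$ with the largest $T_f(r_j)$, and put $\mathcal X_{j-1}=\mathcal X_j\setminus\mathcal A_j$. With $\mu_j=32me^{-t}\lambda_j$ and $\lambda_0=0$, we have

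$$1\le M_f(R_{j-1}+L)\le\mu_j\quad(f\in\mathcal X_j),\qquad\lambda_{j-1}\le\mu_j. \tag{9}$$

*Induction.* For $j=0,\dots,m$, we construct $\phi_i\in\mathcal A_i$, $1\le i\le j$, and a list $F$ of $D\ge(3/2)^j$ functions. These functions are combinations of the squarefree monomials in $\phi_1,\dots,\phi_j$, have orthonormal coefficient vectors, and satisfy

$$\|c\cdot F\|_{R_j}\ge e^{-\lambda_j}|c|\qquad\text{for all }c. \tag{10}$$

Start with $F=(1)$. The case $j=m$ proves the lemma.

Suppose $F$ has been constructed at stage $j-1$, and drop the subscript $j$ from $r,\sigma,\lambda,\mu$. Put $u=\sum_{i<j}v_{\phi_i}$. Then $|c\cdot F|\le2^me^u|c|$, and (9) and (10) give

$$e^{-\mu}|c|\le\|c\cdot F\|_{R_{j-1}}\le\|c\cdot F\|_{R_{j-1}+L}\le e^{2m\mu}|c|. \tag{11}$$

Apply (F1) and then Lemma 5 on the disc of radius $R_{j-1}+L$. Since circular means of $\ln|W(F)|$ increase with the radius,

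$$\langle\ln|W(F)|\rangle_r\ge-CD^3m^4\mu. \tag{12}$$

For $f\in\mathcal A_j$, consider the map

$$(c,c')\longmapsto c\cdot F+f\,c'\cdot F$$

from $\mathbb C^{2D}$ to $L^2$ of the circle $|z|=R_j$, with normalized measure. Suppose that for some $f$ it has at least $3D/2$ singular values not smaller than $e^{-\lambda}$. Take $\phi_j=f$, and let the new list consist of the images of the corresponding right singular vectors. This completes the step.

Suppose instead that no such $f$ exists. We derive a contradiction with (12).

For each $f\in\mathcal A_j$, the map has norm at most $e^{-\lambda}$ on a subspace $V_f$ of dimension greater than $D/2$. Evaluation at a point of $|z|\le r+\sigma/2$ has norm at most $(2/\sigma)^{1/2}\le e^{\lambda/2}$ on holomorphic functions in this $L^2$ space. Thus, for $(c,c')\in V_f$,

$$|c\cdot F+f\,c'\cdot F|\le e^{-\lambda/2}|(c,c')|\qquad\text{on }|z|\le r+\sigma/2. \tag{13}$$

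Restricting to $|z|\le R_{j-1}$ and using (9) and (11), we get

$$e^{-\mu}|c|\le e^{3m\mu}|c'|+e^{-\lambda/2}(|c|+|c'|).$$

Since $\lambda\ge4\mu$, this implies $|c|\le e^{6m\mu}|c'|$. In particular, the projection $(c,c')\mapsto c'$ maps $V_f$ onto a subspace $E_f$ of dimension greater than $D/2$. By (13) and the bound $|c\cdot F|\le2^me^u|c|$, every unit vector $c'\in E_f$ satisfies

$$\ln|c'\cdot F|\le Cm\mu+u-v_f\qquad\text{on }|z|\le r+\sigma/2. \tag{14}$$

Put $\nu=\sigma/\lambda$. For $|z|=r$, let $\bar u(z)$ be the mean of $u$ on the circle of radius $\nu$ about $z$. On $\Delta(z,\nu/3)$, the Poisson kernel of this circle lies between $1/2$ and $2$. Both $\ln|c'\cdot F|$ and $v_f$ are subharmonic, so (14) gives

$$\max_{\Delta(z,\nu/3)}\ln|c'\cdot F|\le Cm\mu+2\bar u(z)-\tfrac12v_f(z).$$

Without the last term, this holds for every unit vector of $\mathbb C^D$. Apply (F2) in an orthonormal basis extending one of $E_f$, choosing the best $f$ for each $z$:

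$$\frac1D\ln|W(F)(z)|\le CD\ln\lambda+Cm\mu+2\bar u(z)-\frac14\max_{f\in\mathcal A_j}v_f(z). \tag{15}$$

Let $I=\langle\max_{f\in\mathcal A_j}v_f\rangle_r$, so that $I\ge\lambda$. The overlap assumption and the choice of $\mathcal A_j$ give

$$kI\ge\sum_{f\in\mathcal A_j}T_f(r)\ge16km\,T_{\phi_i}(r)\qquad(i<j).$$

Moreover, $T_{\phi_i}$ is convex in $\ln r$ and $T_{\phi_i}(r+\sigma)\le2\lambda$. Hence $T_{\phi_i}(r+\nu)\le T_{\phi_i}(r)+4$. Comparing $u$ with its least harmonic majorant on $|z|\le r+\nu$, we find

$$\langle\bar u\rangle_r\le\langle u\rangle_{r+\nu}\le I/16+4m .$$

Average (15) over $|z|=r$ and compare with (12). The result is

$$\lambda/8\le I/8\le CD^2m^4\mu+CD\ln\lambda .$$

But $D\le2^m$, $\mu=32me^{-t}\lambda$ and $\lambda\ge e^t/(32m)$. The inequality is therefore false when $C_0$ is large. ∎

## Appendix IV: Proof of Theorem 1

Let $\{w_1,\dots,w_\ell\}$ be $\eta$-shattered, and write $q_a,P_a,\chi_a$ for the objects attached to $w_a$. Put $M=\lceil2/\eta\rceil$. Let $m$ be the least positive integer such that, with $b=C_1m^2$,

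$$(3/2)^m>\big(1+m\alpha(2b+M)\big)^n. \tag{16}$$

Then $m\le Cn\ln(3n\alpha/\eta)$. The right side of (16) bounds the dimension of the space of polynomials in $\theta$ of degree at most $m\alpha(2b+M)$. Set

$$\Lambda=\ln(3\alpha m\ell),\qquad\kappa=5b\,2^b,\qquad t=\lceil\log_28\kappa\rceil\le Cb .$$

*Step 1: Polynomial tests.* For a set $B$ of fewer than $b$ indices, a vector $\xi\in\{-1,0,1\}^B$ and points $x,x_0\in\mathbb C^n$, define

$$\Psi_{a,\xi}(x,x_0)=\ln\Big|\frac{q_a(x)}{q_a(x_0)}\Big|-\sum_{i\in B}\xi_i\ln\Big|\frac{q_i(x)}{q_i(x_0)}\Big| .$$

We interpret inequalities in these quantities by exponentiating, squaring and clearing denominators. They are then polynomial inequalities in the real and imaginary parts of the points, defined everywhere. Each occurrence of $\Psi$ contributes at most $2\alpha b$ to the degree.

Given $B$ and $x_0,\dots,x_b$, let $\xi(a)$ be the lexicographically first $\xi$ satisfying $|\Psi_{a,\xi}(x_j,x_0)|\le2^b$ for $j=1,\dots,b$. If there is none, let $\xi(a)=0$. Call the resulting pair $(B,\xi(\cdot))$ a *frame*.

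There are at most $(\ell+1)^b$ choices of $B$. For each, the frame is determined by at most $2\ell b3^b$ polynomial signs in $2n(b+1)$ real variables. By Lemma 1, there are at most $2^{k_0}$ frames, where $k_0\le Cnb^2\Lambda$.

For a fixed frame, consider three tests on the index $a$, in which the points are new free parameters:

1. $\|P_a(x)\|<|q_a(x)|$;
2. $\Psi_{a,\xi(a)}(x,x_0)\le\kappa$;
3. $\frac1t\sum_{j=1}^t\Psi_{a,\xi(a)}(x_j,x_0)\le\frac12$.

Each choice of points gives a *failure set*, consisting of the indices for which the test is false. Test 1 is decided by the leading principal minors of $|q_a|^2I-P_a^*P_a$. By Lemma 1, test $i$ has at most $2^{k_i}$ failure sets, for integers

$$k_1,k_2\le Cn\Lambda,\qquad k_3\le Cnb\Lambda .$$

*Step 2: Choice of $S$.* A uniformly random subset of the indices misses a given set of size $s$ with probability $2^{-s}$. By a union bound, the following property fails with probability at most $3/16$:

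> For every frame, every test $i$ and every $p\ge1$, any union of $p$ failure sets that is disjoint from $S$ has fewer than $k_0+4+p(k_i+1)$ elements.

Fix a set $S$ with this property and with $|S|\le\ell/2$.

For a given frame and test $i$, repeatedly delete any failure set that is disjoint from $S$ and has more than $2(k_i+1)$ undeleted elements. After $p$ deletions, the property gives $p(k_i+1)<k_0+4$. So fewer than $2(k_0+4)$ indices are deleted.

Doing this for each test gives the following conclusion. For every frame, after deleting at most $6(k_0+4)$ indices, each failure set of test $i$ that is disjoint from $S$ has at most $2(k_i+1)$ remaining elements.

*Step 3: The frame of a design.* Call a point *regular* for $\theta$ if $\theta$ is finite there and no $\chi_a\not\equiv0$ vanishes there. The other points form a discrete set. In Steps 3 and 4, let $\theta$ be any design for which $0$ is regular and $g(\theta,w_a)=0$ for all $a\in S$. For $\chi_a\not\equiv0$, put $u_a=\ln|\chi_a/\chi_a(0)|$.

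Choose $B\subseteq S$ maximal subject to

$$\Big\|\sum_{i\in B}\xi_i\,\chi_i'/\chi_i\Big\|_{1/2}\ge2^b\qquad\text{for all nonzero }\xi\in\{-1,0,1\}^B .$$

If $|B|\ge b$, Lemma 3 applies to the squarefree monomials in $b$ of these functions and contradicts (16). Hence $|B|<b$. By maximality and integration from $0$, each $a\in S$ has a vector $\xi$ with

$$\Big|u_a-\sum_{i\in B}\xi_iu_i\Big|\le2^b\qquad\text{on }|z|\le1/2. \tag{17}$$

There are regular points $z_1,\dots,z_b$ in $|z|\le1/2$ such that every $u$ in the real span of $\{u_i:i\in B\}$ satisfies

$$\max_{|z|\le1/2}|u|\le2b\max_j|u(z_j)|. \tag{18}$$

To obtain them, take a basis of the span and regular points at which its evaluation determinant has at least half its maximal modulus. Apply Cramer's rule, and complete the list with copies of $0$.

Use the frame determined by $B$, $x_0=\theta(0)$ and $x_j=\theta(z_j)$. Define the subharmonic functions

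$$\psi_a=u_a-\sum_{i\in B}\xi_i(a)u_i,\qquad\bar\psi_a(z)=\frac1t\sum_{j=1}^t\psi_a\big(e^{2\pi\mathrm ij/t}z\big).$$

For $a\in S$, the function $\psi_a$ is harmonic and vanishes at $0$. By (17), (18) and the definition of $\xi(a)$, it satisfies $|\psi_a|\le2^b+4b2^b\le\kappa$ on $|z|\le1/2$. Averaging over the rotations retains only the Fourier modes divisible by $t$, so

$$|\bar\psi_a|\le2\kappa\sum_{j\ge1}2^{-jt}\le\tfrac12\qquad\text{on }|z|\le1/4 .$$

Thus the three tests, evaluated at the corresponding regular points of $\theta$, have failure sets disjoint from $S$. Make the deletions of Step 2. Indices with $\chi_a\equiv0$ fail test 1 at $\theta(0)$, so at most $2(k_1+1)$ of them remain; delete these too. Among the remaining indices:

- (a) at each point of $\mathbb D$, at most $2(k_1+1)$ have $\|P_a(\theta)\|>|\chi_a|$;
- (b) at each point of $|z|\le1/2$, at most $2(k_2+1)$ have $\psi_a>\kappa$;
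- (c) at each point of $|z|\le1/4$, at most $2(k_3+1)$ have $\bar\psi_a>1/2$.

These statements hold first outside a discrete set. They extend to every point because the conditions are open.

*Step 4: Few constraints fail near the center.* Apply Lemma 4 on the disc $|z|<1/2$, using (b), to the holomorphic functions

$$f_a=e^{-\kappa}\frac{\chi_a}{\chi_a(0)}\prod_{i\in B}\Big(\frac{\chi_i}{\chi_i(0)}\Big)^{-\xi_i(a)},\qquad|f_a|=e^{\psi_a-\kappa}.$$

After multiplication by $\prod_{i\in B}\chi_i^m$, the squarefree monomials in any $m$ of them are polynomials in $\theta$ of degree at most $m\alpha(2b+1)$. By (16), they span fewer than $(3/2)^m$ dimensions. Hence at most $C(k_2+1)m^3$ remaining indices have $\max_{|z|\le1/4}\psi_a\ge\kappa+1$. Delete them.

Suppose a remaining $\chi_a$ has a zero in $|z|\le1/40$. Jensen's formula gives

$$\langle\bar\psi_a\rangle_{1/8}=\langle\psi_a\rangle_{1/8}\ge\ln5>3/2 .$$

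So $\max\{\bar\psi_a-1/2,0\}$ exceeds $1$ somewhere in $|z|\le1/8$, and is at most $\kappa+1\le e^t$ on $|z|\le1/4$. By (F5), it is positive on a subset of $|z|\le1/4$ of area greater than $1/(128t)$. By (c), there are at most $C(k_3+1)t$ such indices. Delete them.

Every remaining $\chi_a$ is now zero-free on $|z|\le1/40$. Suppose $\|P_a(\theta)\|\ge(1+\eta)|\chi_a|$ somewhere in $|z|\le1/80$. For suitable constant unit vectors $c_a,c_a'$, the function

$$\big(c_a^*P_a(\theta)c_a'/\chi_a\big)^M$$

has modulus at least $e$ at that point. After clearing denominators, the squarefree monomials in $m$ such functions have degree at most $m\alpha M$ in $\theta$. By (a), (16) and Lemma 4 on $|z|<1/40$, there are at most $C(k_1+1)m^3$ such indices.

Adding all the deletions, we conclude that all but $Cnm^4\Lambda$ indices satisfy

$$\|P_a(\theta)\|<(1+\eta)|\chi_a|\qquad\text{on }|z|\le1/80. \tag{19}$$

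*Step 5: Covering.* Take a design $\theta$ realizing $S$ in Definition 3. The disc $|z|<1/(1+\eta)$ can be covered by at most $C/\eta$ discs $\Delta(\zeta,(1-|\zeta|)/80)$ with regular centers. Indeed, the annulus $2^{-i-1}\le1-|z|\le2^{-i}$ needs at most $C2^i$ of them.

For each center $\zeta$, apply (19) to the design $z\mapsto\theta(\zeta+(1-|\zeta|)z)$. Each of the at least $\ell/2$ indices outside $S$ must be exceptional for some center. Therefore

$$\frac\ell2\le\frac C\eta\,nm^4\ln(3\alpha m\ell).$$

Since $m\le Cn\ln(3n\alpha/\eta)$, this gives $\ell\le C\eta^{-1}n^5\ln^5(3n\alpha/\eta)$. ∎

## Appendix V: Proof of Theorem 3

Let $M=\lfloor e^{-7}/(2\eta)\rfloor$, which is positive when $c_0$ is small. Put $a_l=1+l/M$ for $0\le l\le M+1$. Given $S\subseteq\{1,\dots,M\}$, let

$$\Omega=\mathbb C\setminus\{a_l:l\in S\cup\{0,M+1\}\}.$$

Let $f:\mathbb D\to\Omega$ be the universal covering with $f(0)=0$ and $f'(0)>0$. By uniqueness, it has real Taylor coefficients.

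Take $l\in\{1,\dots,M\}\setminus S$. The domain $\Omega$ contains $\mathbb D$, the upper half-plane and the open disc of radius $1/M$ about $a_l$. Comparing hyperbolic metrics of curvature $-1$, the polygonal path

$$0\ \to\ \mathrm i/2\ \to\ a_l+\mathrm i/2\ \to\ a_l+\mathrm i/(2M)\ \to\ a_l$$

has length in $\Omega$ at most $\ln3+4+\ln M+\ln3\le7+\ln M$. Lifting it shows that $f(z)=a_l$ for some $z$ with

$$|z|\le1-e^{-7}/M\le1-2\eta<1/(1+\eta).$$

Take $r<1$ close to $1$, and let $f_S$ be a Taylor polynomial of $f(rz)$ of sufficiently high degree. It is real, vanishes at $0$, and omits $a_l$ on $\overline{\mathbb D}$ for $l\in S$. By Hurwitz's theorem, it takes each other value $a_l$, $1\le l\le M$, in $|z|<1/(1+\eta)$.

Consider the $\ell=n_un_yM$ plants indexed by $(i,j,l)$ and given by

$$x^+=u_i/a_l,\qquad y_j=x,\qquad y_{j'}=0\quad(j'\ne j).$$

Give each probability $4\epsilon/\ell$, and assign the remaining probability to the zero plant. Let $S_{ij}$ be the set of $l$ such that $(i,j,l)$ was sampled. Take the finite impulse response controller with entries $K_{ij}(s)=s\,f_{S_{ij}}(1/s)$, realized with $A_K$ nilpotent. For plant $(i,j,l)$,

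$$\det(I-zA_{cl})=1-f_{S_{ij}}(z)/a_l .$$

The controller therefore stabilizes all sampled plants, and has spectral radius greater than $1+\eta$ on each of the $\ell$ plants that was not sampled.

If $N\le\ell/(16\epsilon)$, Markov's inequality shows that with probability at least $1/2$ fewer than $\ell/2$ of these plants are sampled. The unsampled ones then have total probability greater than $2\epsilon$. ∎

## References

[1] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2545–2559, 2009.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, pp. 615–631, 1997.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. IEEE FOCS*, 2021, arXiv:2107.08444.

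[4] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[5] V. Blondel, M. Gevers, R. Mortini, and R. Rupp, "Simultaneous stabilization of three or more plants: Conditions on the positive real axis do not suffice," *SIAM J. Control Optim.*, vol. 32, pp. 572–590, 1994.

[6] G. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, pp. 742–753, 2006.

[7] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, pp. 1211–1230, 2008.

[8] M. C. Campi, S. Garatti, and F. A. Ramponi, "A general scenario theory for nonconvex optimization and decision making," *IEEE Trans. Autom. Control*, vol. 63, pp. 4067–4078, 2018.

[9] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, pp. 255–346, 1928.

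[10] H. Cartan, "Sur les zéros des combinaisons linéaires de $p$ fonctions holomorphes données," *Mathematica (Cluj)*, vol. 7, pp. 5–31, 1933.

[11] M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan, and Q.-G. Wang, "A statistical learning theory approach for uncertain linear and bilinear matrix inequalities," *Automatica*, vol. 50, pp. 1617–1625, 2014.

[12] W. Cherry and A. Eremenko, "Landau's theorem for holomorphic curves in projective space and the Kobayashi metric on hyperplane complements," *Pure Appl. Math. Q.*, vol. 7, pp. 199–221, 2011.

[13] P. Corvaja and U. Zannier, "A subspace theorem approach to integral points on curves," *C. R. Math. Acad. Sci. Paris*, vol. 334, pp. 267–271, 2002.

[14] Y. Domar, "On the existence of a largest subharmonic minorant of a given function," *Ark. Mat.*, vol. 3, pp. 429–440, 1957.

[15] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, pp. 131–148, 1995.

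[16] W. K. Hayman, *Meromorphic Functions*. Oxford, U.K.: Clarendon Press, 1964.

[17] Y. Luo, Y. Pu, J. H. Manton, and J. Zhu, "A PAC-Bayes approach for controlling unknown linear discrete-time systems," arXiv:2605.10493, 2026.

[18] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, pp. 717–735, 2001.

[19] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, vol. 37, pp. 1515–1528, 2001.

[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[21] K. Yamanoi, "Bloch's principle for holomorphic maps into subvarieties of semi-abelian varieties," arXiv:2304.05715, 2023.

[22] L. Zalcman, "A heuristic principle in complex function theory," *Amer. Math. Monthly*, vol. 82, pp. 813–817, 1975.

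[23] G. Zames, "On the metric complexity of causal linear systems: $\epsilon$-entropy and $\epsilon$-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, pp. 222–230, 1979.
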